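\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\cc}{\mathfrak{c}}
\newcommand{\sce}[1]{(\mathsf{#1})}
\newcommand{\eps}{\epsilon}

\newtheorem{lemma}{Lemma}
\newtheorem{defin}{Definition}
\newtheorem{prob}{Problem}
\newtheorem{cor}{Corollary}
\newtheorem{thm}{Theorem}

\begin{document}

\title{Lifting Markov Chains to Mix in Diameter Time:\\ The Tradeoff Between Time and Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A suitably initialized lifted Markov chain can mix on any graph in about the diameter $D$. Apers, Ticozzi and Sarlette proved this with time $D+1$ and order $DN^2$ lifted nodes, for graphs on $N$ nodes, leaving aside irreducible lifts with prescribed ergodic flows. We determine how much memory such speed requires. Fewer than $2N^2$ nodes give time $D$, also with irreducibility and exact ergodic flows, whereas time $D+1$ can require $N^{2-o(1)}$ nodes on undirected graphs. On directed graphs we find the whole tradeoff, which is a staircase: for $2-1/k\le c<2-1/(k+1)$, mixing in time $(c+o(1))D$ takes $N^{1+1/k+o(1)}$ nodes in the worst case. On undirected graphs the exponent is instead $2-\Theta(c-1)$. The lower bounds are unconditional. They hold for every lift, with a uniform target and any fixed total variation error below one.
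\end{abstract}

\section{Introduction}

Markov chains are a basic tool for sampling and for averaging over networks, and their usefulness depends on how quickly they approach the target distribution. One way to speed them up is to let the walker carry some memory. The result is a \emph{lifted Markov chain} \cite{DHN,CLP}, in which each node of the graph is split into several lifted nodes.

Apers, Ticozzi and Sarlette \cite{ATS} classified the speedups that lifting can give under different design constraints. Their central constructive result, Theorem 2 of \cite{ATS}, concerns lifts that may be initialized and need not keep the target invariant. On a graph with $N$ nodes and diameter $D$, it gives mixing time at most $D+1$ with order $DN^2$ lifted nodes, unless irreducibility and ergodic flows are both imposed. For small error the time is within one step of optimal. What remains open is the excluded scenario and, above all, the cost in memory. This cost matters in practice: a distributed implementation stores one number for each lifted node.

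We introduce the model in Section \ref{sec:model}, and the scenarios and earlier work in Section \ref{sec:scen}. Section \ref{sec:upper} contains the constructions. We first obtain time $D$ with fewer than $2N^2$ nodes, including in the excluded scenario. We then show that, for every integer $k$, about $N^{1+1/k}$ nodes suffice for a time of about $(2-1/k)D$.

Section \ref{sec:lower} proves that no design does substantially better. Time $D+1$ can require $N^{2-o(1)}$ nodes on undirected graphs. On directed graphs, the exponent $1+1/k$ remains necessary for every time ratio below $2-1/(k+1)$. The optimal exponent therefore equals $2$ up to ratio $3/2$, then $3/2$ up to ratio $5/3$, then $4/3$ up to ratio $7/4$, and so on. Undirected graphs provably behave differently, and for them we bound the intermediate exponents without determining them. Section \ref{sec:summary} collects the results. Two building blocks are proved in the Appendix.

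\section{Graphs, Lifts and their Memory}\label{sec:model}

Let $\G=(\V,\E)$ be a strongly connected directed graph on $N\ge2$ nodes. Every node has a loop, so a walker may wait. We call $\G$ \emph{undirected} if $\E$ is symmetric. We write $d(u,v)$ for the distance from $u$ to $v$, and put
\[
D=\max_{u,v}d(u,v),\qquad B(u,r)=\{v: d(u,v)\le r\}.
\]
Distances to and from sets are minima. The target $\pi$ is a probability vector on $\V$ with full support. Stochastic matrices act on column vectors.

\begin{defin}
A \emph{lift} of $\G$ consists of a finite set $\hat\V$, a surjection $\cc:\hat\V\to\V$, and a stochastic matrix $A$ on $\hat\V$ such that $A_{u',u}>0$ implies $(\cc(u),\cc(u'))\in\E$. Its \emph{size} is $|\hat\V|$.
\end{defin}

The lifted distribution evolves by $x(t+1)=Ax(t)$. Its marginal on $\V$ is $Cx(t)$, where $(Cx)_v=\sum_{\cc(u)=v}x_u$.

\begin{prob}
Given a time budget between $D$ and $2D$, how large must a lift be in order to bring the marginal close to $\pi$ from every starting node?
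\end{prob}

\section{Mixing time, design scenarios and memory exponent}\label{sec:scen}

We use the five pairs of alternatives of \cite{ATS}. In each pair, the lower-case letter is the more restrictive choice.

\subsection{Initialization and invariance}

Under $\sce S$ the designer chooses a stochastic matrix $F$ with $CF=I$, and an input distribution $p$ starts the lift at $x(0)=Fp$. Under $\sce s$ every $x(0)$ is allowed. Under $\sce i$, an allowed start with marginal $\pi$ must keep that marginal forever. Under $\sce I$ this is not required.

\subsection{Convergence, reducibility and ergodic flows}

The marginal mixing time $\tau_M(\eps)$ is the least $T$ such that $\|Cx(t)-\pi\|_{TV}\le\eps$ for all $t\ge T$ and all allowed starts. It is the criterion under $\sce M$. Under $\sce m$, $x(t)$ itself must converge to a steady state $\hat\pi$ with $C\hat\pi=\pi$. The corresponding time is $\tau(\eps)\ge\tau_M(\eps)$.

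Under $\sce r$ the matrix $A$ must be irreducible, and under $\sce R$ it need not be. Under $\sce e$ we are given an irreducible chain $P$ on $\G$ with $P\pi=\pi$, and every steady state of $A$ must satisfy
\begin{equation}\label{eq:flows}
\sum_{\cc(u)=v,\ \cc(u')=v'}A_{u',u}\,\hat\pi_u=P_{v',v}\,\pi_v\qquad(v,v'\in\V).
\end{equation}
Under $\sce E$ no flows are prescribed.

An irreducible lift satisfying \eqref{eq:flows} can only move along edges that $P$ uses. So in $\sce{re}$ the relevant graph is the transition graph of $P$, and \emph{in that scenario we assume that $P$ is positive on all edges of $\G$, loops included}. Chains without loops are treated in the remark after Theorem \ref{thm:diam}.

\subsection{The memory exponent}

\begin{defin}\label{def:exp}
Fix one of the eight scenarios in $\sce{SI}$, and let $c\ge1$. The \emph{memory exponent} $\sigma(c)$ is the infimum of all $a$ with the following property. For every $\delta>0$ there is a constant $K$ such that every instance has a lift with mixing time at most $(c+\delta)D+K$, at error $1/4$, and size at most $KN^a$. The exponent $\sigma_{\rm und}(c)$ is defined in the same way for undirected graphs.
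\end{defin}

Our upper bounds hold in all eight scenarios of $\sce{SI}$. Our lower bounds are proved for $\sce{SIMRE}$, the least constrained scenario, and therefore hold in all $32$.

\subsection{Discussion of previous work}

Chen, Lov\'asz and Pak \cite{CLP} characterized the fastest lifts without initialization by multicommodity flows. With initialization, \cite{ATS} reaches time $D+1$ with order $DN^2$ nodes, and matches the flows in $\sce{SIre}$ only approximately. We compare with the statements of \cite{ATS}; a later journal treatment of the framework is \cite{AST}. Dervovic \cite{Der} uses lifts of size $DN^2$ to reach the limiting distribution of a quantum walk in $D$ steps. At the other end of the tradeoff, Jung, Shah and Shin \cite{JSS} route all walkers through one root, and obtain pseudo-lifts with $O(DN)$ nodes and mixing time $O(D)$. We know of no earlier superlinear lower bound on the number of nodes of a general lift in $\sce{SI}$.

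Several of our tools come from elsewhere. Subtracting the flow on added paths from the prescribed ergodic flow is an idea of \cite{CLP}. The dominating sets behind Theorem \ref{thm:trade}, and their thinning when $D$ is large, follow Choudhary and Gold \cite{CG} and especially Li \cite{Li}. The distinction between landmarks and small balls in Theorem \ref{thm:undup} is familiar from distance oracles \cite{TZ,PR}.

Li \cite{Li} and Dalirrooyfard and Wein \cite{DW} obtained the same staircase as a lower bound on the \emph{running time} of approximating the diameter, assuming the Strong Exponential Time Hypothesis. Our hard graphs borrow the layers of tuples of \cite{BRS} and the backward edges of \cite{Li}. Lemma \ref{lem:arrows} is a variant of the geometric Ruzsa--Szemer\'edi construction of Alon, Moitra and Sudakov \cite{AMS}, which builds on work of Fox and Loh. Graphs of this type have also been used to bound hub labelings \cite{KUV}. These works do not bound the size of a lift, in which one node can hold arbitrarily many real transition probabilities and serve many routes at random. Lemma \ref{lem:count} supplies that step.

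\section{Fast mixing with small lifts:\\ the interplay of time and memory}\label{sec:upper}

All constructions go through the following object. A \emph{router of length $T\ge1$} has disjoint layers $U_0,\dots,U_T$ of lifted nodes, where $U_0$ and $U_T$ are copies of $\V$. It has transition probabilities from each layer to the next, which respect the edges of $\G$. From every node of $U_0$, the distribution on arrival in $U_T$ must be exactly $\pi$.

By Lemma \ref{lem:close} in the Appendix, a router of length $T$ gives a lift with $\tau(\eps)\le T$ and no additional nodes, for any $\eps>0$ and any scenario in $\sce{SI}$. It is therefore enough to build small routers.

\subsection{Diameter-time mixing in all eight scenarios}

\begin{thm}\label{thm:diam}
For every $\eps>0$, every scenario in $\sce{SI}$, including $\sce{SIre}$, admits a lift with $\tau_M(\eps)\le\tau(\eps)\le D$ and size at most $N(N+D)<2N^2$.
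\end{thm}

\begin{proof}
The walker does all its waiting before it leaves, so that it needs no clock while it travels. For each destination $y$, fix a shortest-path tree directed towards $y$. The itinerary from $s$ to $y$ starts at $s\in U_0$. At a time $1\le t<D-d(s,y)$ it occupies a waiting node $(s,t)$ above $s$. At every other time $1\le t\le D$ it occupies a node $[v,y]$ above $v$, where $v$ lies on the tree path from $s$ to $y$ and $d(v,y)=D-t$.

The node $[v,y]$ belongs only to layer $D-d(v,y)$, and the last layer consists of the nodes $[y,y]$. An initial or waiting node determines the past of the itinerary, and $[v,y]$ determines its future. Lemma \ref{lem:itin} of the Appendix now gives a router of length $D$. It has at most $ND$ initial and waiting nodes, and at most $N^2$ others.
\end{proof}

\emph{Remark:} For $\eps<\min_v\pi_v$, locality forces $\tau_M(\eps)\ge D$, so this time is optimal. The scenario $\sce{SIre}$ can also be settled for any irreducible aperiodic $P$, with or without loops. Let $T$ be the least integer for which all entries of $P^T$ are positive. Give each pair $(s,y)$ a private itinerary along a $P$-walk of exactly $T$ steps. Lemmas \ref{lem:itin} and \ref{lem:close} yield $\tau(\eps)\le T$. For $\eps<\min_v\pi_v$ this is again optimal, because $P^{T-1}$ has a zero entry.

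\subsection{Trading time for memory}

We need two standard covering facts.

\begin{lemma}\label{lem:cover}
(a) Given at most $N$ subsets of $\V$, each of size at least $b$, where $1\le b\le N$, some set of at most $(N/b)(1+\ln N)$ nodes meets all of them.

(b) For $w\in\V$ and integers $0\le r\le D$ and $\rho\ge1$, there is a set $Y$ with $|Y|\le|B(w,r)|/\rho+1$ and $d(Y,v)\le D-r+\rho-1$ for all $v$.
\end{lemma}

\begin{proof}
(a) Draw $\lfloor(N/b)\ln N\rfloor+1$ independent uniform nodes. Each subset is missed with probability less than $1/N$.

(b) Partition $B(w,r)$ into $\rho$ classes according to $d(w,\cdot)$ modulo $\rho$. Let $Y$ be a smallest class together with $w$. On a shortest path from $w$ to $v$, the node at position $\min\{r,d(w,v)\}$ is at most $D-r$ steps before $v$. It is at most $\rho-1$ steps after a node of $Y$.
\end{proof}

\begin{lemma}\label{lem:relay}
Suppose that $d(v,X)\le r$ and $d(Y,v)\le r'$ for all $v$, with integers $0\le r,r'\le D$. Let $\rho=2^J\le D+1$. There is a router of length $D+r+r'+4(\rho-1)$ and size
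\[
O\big(N\log N+ND/\rho+D|X||Y|\big).
\]
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:cover}(b) with radius $D$, to $\G$ and to its reverse. For $0\le j\le J$ we get sets $X_j,Y_j$ of size at most $2N/2^j$ such that $d(v,X_j)<2^j$ and $d(Y_j,v)<2^j$ for all $v$. In particular $X_0=Y_0=\V$. The router runs through the stages
\[
X_0\to X_1\to\dots\to X_J\to X\to Y\to Y_J\to\dots\to Y_1\to Y_0 .
\]
The stages $X_{j-1}\to X_j$ and $Y_j\to Y_{j-1}$ last $2^j$ steps. The three central stages last $r$, $D$ and $r'$ steps. These durations add up to the stated length.

Until it reaches $X$, the walker moves to a fixed nearest node of the next set. To define the other stages, draw $y_0$ from $\pi$. Let $y_j\in Y_j$ minimize $d(y_j,y_{j-1})$, and let $y\in Y$ minimize $d(y,y_J)$, with ties broken in a fixed way. Each term of $(y,y_J,\dots,y_0)$ determines those listed before it, so this sequence is a Markov chain. From any node of $X$, the walker moves to a node with the law of $y$, and then follows this chain. It ends with law $\pi$.

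In a stage of duration $\ell\ge1$, every possible move covers a distance of at most $\ell$. We implement the move by a private copy of a shortest path, padded with loops to $\ell$ steps. This costs at most $\ell$ nodes. A stage of duration zero is the identity and is omitted.

The stage $X_{j-1}\to X_j$ has at most $|X_{j-1}|$ possible moves, and $Y_j\to Y_{j-1}$ has at most $|Y_{j-1}|$. Each therefore costs at most $4N$ nodes. The central stages together cost at most $D(|X_J|+|X||Y|+|Y_J|)$.
\end{proof}

\begin{thm}\label{thm:trade}
Let $k\ge1$ be an integer, and let $\rho\in\{1,2,4,\dots\}$ satisfy $\rho\le\lfloor D/k\rfloor+1$. For every $\eps>0$, every scenario in $\sce{SI}$ admits a lift with
\[
\tau(\eps)\le 2D-\lfloor D/k\rfloor+5(\rho-1),\qquad
|\hat\V|=O\Big(\frac D\rho\,N^{1+1/k}\log N\Big).
\]
The implied constant is absolute.
\end{thm}

\begin{proof}
Put $g=\lfloor D/k\rfloor$ and $b_i=\min_v|B(v,ig)|$. Since $b_0=1$ and $b_k\le N$, there is $0\le i<k$ with $b_{i+1}\le N^{1/k}b_i$. Balls grow strictly until they fill $\V$, and $N\ge D+1$. Hence $b_{i+1}\ge g+1\ge\rho$.

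Lemma \ref{lem:cover}(a) gives a set $X$ with
\[
d(v,X)\le r:=ig\quad\text{for all }v,\qquad |X|\le(N/b_i)(1+\ln N).
\]
Lemma \ref{lem:cover}(b), applied to a smallest ball of radius $(i+1)g$, gives a set $Y$ with
\[
d(Y,v)\le r':=D-(i+1)g+\rho-1\quad\text{for all }v,\qquad |Y|\le 2b_{i+1}/\rho .
\]
We have $0\le r,r'\le D$ and $r+r'=D-g+\rho-1$. Moreover $|X||Y|\le2N^{1+1/k}(1+\ln N)/\rho$. Lemma \ref{lem:relay} completes the proof.
\end{proof}

\subsection{Further savings on undirected graphs}

On an undirected graph a walker can leave its path and come back. This saves a power of $N$ for every time ratio above one.

\begin{thm}\label{thm:undup}
Let $\G$ be undirected and let $\kappa\ge1$ be an integer. For every $\eps>0$, every scenario in $\sce{SI}$ admits a lift with $\tau(\eps)\le(1+1/\kappa)D+2$ and size $O(\kappa N^{2-1/(2\kappa+2)}\log N)$.
\end{thm}

\begin{proof}
Suppose first that $D>6\kappa N^{1/(2\kappa+2)}$. Let $\rho=2^J$ be the largest power of two not exceeding $D/(6\kappa)$. Apply Lemma \ref{lem:relay} with $r=r'=\rho-1$, taking for $X,Y$ the sets $X_J,Y_J$ from its proof. The length is at most $D+6\rho\le(1+1/\kappa)D$. The size is $O(N\log N+\kappa N+\kappa^2N^2/D)$, which is within the stated bound.

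Now suppose that $D\le6\kappa N^{1/(2\kappa+2)}$. Put $r=\lceil D/(2\kappa)\rceil$, $T=D+2r$ and $M=N^{1/(\kappa+1)}$. Call $v$ \emph{heavy} if $|B(v,r)|\ge M$. By Lemma \ref{lem:cover}(a), a set $L$ of at most $(N/M)(1+\ln N)$ nodes meets $B(v,r)$ for every heavy $v$.

For each pair $(s,y)$, fix a shortest path and choose a \emph{hub} $h$ as follows. If the path contains a heavy node $v$, take $h\in L\cap B(v,r)$. Otherwise take a middle node of the path. In both cases $d(s,h)+d(h,y)\le T$. In the second case, $h$ is reached from either end by $\kappa$ hops of length at most $r$, each starting at a node that is not heavy. Thus each node, as a source or as a destination, uses at most $|L|+M^\kappa=O((N/M)\log N)$ hubs.

The itinerary from $s$ to $y$ follows a fixed shortest path from $s$ to $h$ and waits there. It then follows a fixed shortest path from $h$ to $y$, arriving at time $T$. At a time $0<t<T$ its lifted node is $(s,h,t)$ if $t<T-d(h,y)$, and $[h,y,t]$ otherwise. Nodes of the first kind determine the past, and nodes of the second kind determine the future. Lemma \ref{lem:itin} gives a router of length $T\le(1+1/\kappa)D+2$ and size $O(DN^{2-1/(\kappa+1)}\log N)$. The bound on $D$ finishes the proof.
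\end{proof}

\section{Results on Memory Bounds}\label{sec:lower}

In this section $\pi$ is uniform and $\eps<1$ is fixed.

\subsection{A general bound on the size of a lift}

For a set of pairs $R\subseteq\V\times\V$, let
\[
\lambda(R)=\max_s|\{y:(s,y)\in R\}|\cdot\max_y|\{s:(s,y)\in R\}| .
\]
Walkers that meet at one lifted node have the same future law. A lifted node is therefore of little use if each source needs it for different destinations. The next lemma makes this quantitative.

\begin{lemma}\label{lem:count}
Let $\emptyset\ne S\subseteq\V$ and $R\subseteq S\times\V$, with $\theta:=|R|/(|S|N)-\eps>0$. For each $v\in\V$, let $R_v\subseteq R$ satisfy $\lambda(R_v)\le\Lambda$. Suppose that, for all $(s,y)\in R$, every walk of $T$ steps from $s$ to $y$ visits a node $v$ with $(s,y)\in R_v$. Then every lift with $\tau_M(\eps)\le T$ satisfies
\[
|\hat\V|\ \ge\ \frac{\theta^2\,|S|\,N}{(T+1)^2\,\Lambda}.
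\]
\end{lemma}

\begin{proof}
Let $p_s(y)=(CA^TF)_{y,s}$. Since $\sum_y\max\{1/N-p_s(y),0\}\le\eps$ for each $s$, we have
\begin{equation}\label{eq:overlap}
\theta|S|\le\sum_{(s,y)\in R}\min\{p_s(y),1/N\}\le N^{-1/2}\sum_{(s,y)\in R}\sqrt{p_s(y)} .
\end{equation}
Put $\alpha_t(s,u)=(A^tF)_{u,s}$ and $\beta_t(u,y)=(CA^{T-t})_{y,u}$. Then $\sum_u\alpha_t(s,u)=\sum_y\beta_t(u,y)=1$. For $(s,y)\in R$, the hypothesis and a union bound give
\[
p_s(y)\le\sum_{t=0}^T\ \sum_{u:\,(s,y)\in R_{\cc(u)}}\alpha_t(s,u)\,\beta_t(u,y).
\]
For fixed $t$ and $u$, the Cauchy--Schwarz inequality gives
\begin{align*}
\sum_{(s,y)\in R_{\cc(u)}}\sqrt{\alpha_t(s,u)\beta_t(u,y)}
&\le\Big(\sum_{(s,y)\in R_{\cc(u)}}\alpha_t(s,u)\Big)^{1/2}\Big(\sum_{(s,y)\in R_{\cc(u)}}\beta_t(u,y)\Big)^{1/2}\\
&\le\Big(\Lambda\sum_{s\in S}\alpha_t(s,u)\Big)^{1/2}.
\end{align*}
By Cauchy--Schwarz again, the sum of the last expression over $u$ is at most $(\Lambda|\hat\V||S|)^{1/2}$. The square root is subadditive, so \eqref{eq:overlap} yields $\theta|S|\le(T+1)(\Lambda|\hat\V||S|/N)^{1/2}$.
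\end{proof}

\emph{Remark:} Only locality and the Markov property were used. The lemma, and the lower bounds below, remain valid if $A$ depends on time.

\subsection{Layered graphs that force memory}

The following lemma is proved in the Appendix. It provides two-step routes $a\to z\to b$ such that, for most pairs, $z$ and either endpoint nearly determine the other endpoint.

\begin{lemma}[after \cite{AMS}]\label{lem:arrows}
For an integer $q\ge2$, put $\nu=q^5$, $n=q^\nu$ and $\Delta=7^\nu$. There are disjoint sets $\Sigma$ and $Z$ with $|\Sigma|=n$ and $|Z|\le\Delta n$, arrows from $\Sigma$ to $Z$ and from $Z$ to $\Sigma$, and a set of \emph{good} pairs in $\Sigma^2$, such that:
\begin{enumerate}
\item[(i)] for all $a,b\in\Sigma$ there is $z$ with $a\to z\to b$, and every $z$ has an incoming and an outgoing arrow;
\item[(ii)] at least a fraction $1-1/q$ of all pairs are good;
\item[(iii)] for each $z$, among the good pairs $(a,b)$ with $a\to z\to b$, at most $\Delta$ have a given first entry, and at most $\Delta$ have a given second entry.
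\end{enumerate}
\end{lemma}

Below, $o(1)$ refers to $q\to\infty$ with all other parameters fixed. Both $q$ and $\Delta$ are $n^{o(1)}$.

Let $\omega=\omega_1\dots\omega_H$ be a word in the letters $0,1,\dots,k$, in which each nonzero letter occurs exactly twice. We define a graph $\G(\omega)$ with layers $0,\dots,H$. Layer $j$ consists of the nodes $(j;\xi_1,\dots,\xi_k)$, where $\xi_i\in Z$ if $i$ occurs exactly once in $\omega_1\dots\omega_j$, and $\xi_i\in\Sigma$ otherwise. A \emph{forward edge at position $j$} leads from layer $j-1$ to layer $j$. It moves coordinate $\omega_j$ along an arrow and keeps the other coordinates. If $\omega_j=0$, it keeps them all. By (i), forward edges lead from every node of layer $0$ to every node of layer $H$, and every node lies on such a path.

Finally, replace each node of layer $H$ by $W=2qH\Delta^k$ copies with the same neighbours. In the graphs below, at most $2H(\Delta n)^k$ nodes lie outside layer $H$. So layer $H$ contains at least a fraction $1-1/q$ of all nodes, and
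\[
Wn^k\le N\le2Wn^k,\qquad N=n^{k+o(1)}.
\]

Let $S$ be layer $0$. Let $R$ consist of the pairs $(s,y)$, with $s$ in layer $0$ and $y$ in layer $H$, whose coordinate pairs $(s_i,y_i)$ are all good. Then $|R|/(|S|N)\ge(1-1/q)^{k+1}$, which tends to $1$. For fixed $T$, the conclusion of Lemma \ref{lem:count} becomes
\begin{equation}\label{eq:size}
|\hat\V|\ge n^{2k-o(1)}\,W/\Lambda .
\end{equation}

One choice of the sets $R_v$ will be used twice. If $v=(j;\xi)$ has exactly one coordinate $\xi_i$ in $Z$, put
\begin{equation}\label{eq:Rv}
R_v=\{(s,y)\in R:\ \xi=(y_1,\dots,y_{i-1},\xi_i,s_{i+1},\dots,s_k),\ \ s_i\to\xi_i\to y_i\}.
\end{equation}
For all other $v$, put $R_v=\emptyset$. By (iii), a given $s$ occurs in at most $W\Delta n^{k-i}$ pairs of $R_v$, and a given $y$ in at most $\Delta n^{i-1}$. We may thus take $\Lambda=W\Delta^2n^{k-1}$. Whenever these sets satisfy the hypothesis on walks in Lemma \ref{lem:count}, we obtain
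\begin{equation}\label{eq:step}
|\hat\V|\ge n^{k+1-o(1)}=N^{1+1/k-o(1)} .
\end{equation}

\subsection{The exact tradeoff on directed graphs}

\begin{thm}\label{thm:dir}
Fix integers $k\ge1$ and $\ell\ge2$. There are directed graphs with $N\to\infty$ and $(k+1)\ell\le D\le(k+1)\ell+2$, on which every lift with $\tau_M(\eps)<(2k+1)\ell$ has at least $N^{1+1/k-o(1)}$ nodes.
\end{thm}

\begin{proof}
Let $H=(k+1)\ell$. Place the letter $i$ at positions $i\ell$ and $i\ell+1$, for $1\le i\le k$, and $0$ elsewhere. Coordinate $i$ then lies in $Z$ exactly in layer $i\ell$. Add to $\G(\omega)$ all loops and two types of backward edges:
\begin{itemize}
\item type I leads from $(j;\xi)$ to $(0;\xi')$, for $j>0$, if $\xi'_i=\xi_i$ for all $i$ with $i\ell>j$;
\item type II leads from $(H;\xi)$ to $(j;\xi')$, for $j<H$, if $\xi'_i=\xi_i$ for all $i$ with $i\ell<j$.
\end{itemize}
From any node, at most one step reaches layer $0$, and $H$ more steps reach any chosen node of layer $H$. Every node is at most one step from layer $H$. Hence $D\le H+2$. No edge raises the layer by more than one, so $D\ge H$.

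Consider a walk of $T=2H-\ell-1=(2k+1)\ell-1$ steps from $s$ to $y$, where $(s,y)\in R$. Its number of forward steps equals $H$ plus the total number of layers that it descends. In particular it uses no edge from layer $H$ to layer $0$, so each of its backward edges has only one type. Let $j_1$ be the highest layer from which it takes an edge of type I, or $0$ if there is none. Let $j_2$ be the lowest layer that it enters by an edge of type II, or $H$ if there is none. Then
\[
H+j_1+(H-j_2)\le T,\qquad\text{so}\qquad j_2-j_1\ge\ell+1 .
\]
Hence $j_1<i\ell<j_2$ for some $1\le i\le k$.

Every backward edge of the walk lies strictly below or strictly above layer $i\ell$. The walk therefore enters that layer once, at a node $v$, and after leaving $v$ it stays above. Before entering, it uses only loops, forward edges at positions below $i\ell$, and edges of type I from layers below $i\ell$. These keep coordinates $i,\dots,k$. After leaving, it uses only loops, forward edges at positions above $i\ell+1$, and edges of type II into layers above $i\ell$. These keep coordinates $1,\dots,i$. The edges into and out of $v$ move only coordinate $i$, along arrows. Thus $(s,y)$ belongs to the set $R_v$ of \eqref{eq:Rv}, and \eqref{eq:step} applies.
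\end{proof}

\begin{cor}\label{cor:stair}
In every scenario of $\sce{SI}$ and for every integer $k\ge1$,
\[
\sigma(c)=1+\frac1k\qquad\text{for}\quad 2-\frac1k\le c<2-\frac1{k+1}.
\]
Moreover $\sigma(c)=1$ for $c\ge2$.
\end{cor}

\begin{proof}
Given $\delta>0$, apply Theorem \ref{thm:trade} with $\rho$ the largest power of two not exceeding $\max\{1,\min\{\delta/5,1/k\}D\}$. The time is at most $(2-1/k+\delta)D+1$, and $D/\rho=O(k+1/\delta)$. So $\sigma(c)\le1+1/k$ for $c\ge2-1/k$. Since every lift has at least $N$ nodes, this also settles $c\ge2$.

If $c<2-1/(k+1)$, choose $\delta>0$ with $c+\delta<(2k+1)/(k+1)$. For any $K$, a large enough $\ell$ satisfies $(c+\delta)((k+1)\ell+2)+K<(2k+1)\ell$. Theorem \ref{thm:dir} then gives $\sigma(c)\ge1+1/k$.
\end{proof}

\subsection{Bounds on undirected graphs}

\begin{thm}\label{thm:und}
Fix an integer $k\ge1$. Each of the following holds on a family of undirected graphs with $N\to\infty$ and $D=4k$.

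(a) For each integer $0\le b<k$, every lift with $\tau_M(\eps)\le D+2b+1$ has at least $N^{2-2b/k-o(1)}$ nodes. In particular, time $D+1$ requires $N^{2-o(1)}$ nodes.

(b) Every lift with $\tau_M(\eps)<3D/2$ has at least $N^{1+1/k-o(1)}$ nodes.
\end{thm}

\begin{proof}
Let $\omega$ consist of $k$ zeros, a word $\omega'$, and $k$ more zeros. For (a) take $\omega'=(1,2,\dots,k,1,2,\dots,k)$, and for (b) take $\omega'=(1,1,2,2,\dots,k,k)$. Thus $H=4k$. Make the edges of $\G(\omega)$ undirected. Add a new node, joined to each node of layer $k$ by a private path of length $k$. Do the same for layer $3k$, with a second new node, and add all loops.

Any two nodes in the union of layers $k$ and $3k$ are within distance $2k$. Every node is within distance $k$ of that union. Hence $D\le4k$. Define the height of a node to be its layer, and give each added node the height of the layer to which it is attached. An edge changes the height by at most one, so $D=4k$.

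Consider a walk of $4k+2b+1<6k$ steps from $s$ to $y$, where $(s,y)\in R$. Fewer than $2k$ of its steps keep the height. So every excursion into the added nodes returns to the node where it began. Delete these excursions and all loops. The walk has at most $b$ downward steps, since each must be compensated by an upward step.

Call coordinate $i$ \emph{clean} if neither of its two positions in $\omega$ is crossed downwards. At least $k-b$ coordinates are clean. Both positions of a clean coordinate are crossed exactly once. It therefore takes successive values $s_i,z,y_i$ with $s_i\to z\to y_i$.

(a) The walk visits a node $v=(2k;\xi)$, all of whose coordinates lie in $Z$. For such $v$, let $R_v$ consist of the pairs in $R$ with $s_i\to\xi_i\to y_i$ for at least $k-b$ indices $i$. Put $R_v=\emptyset$ elsewhere. The hypothesis on walks in Lemma \ref{lem:count} holds. By Lemma \ref{lem:arrows}(iii), a given $y$ occurs in at most $\binom kb\Delta^{k-b}n^b$ pairs of $R_v$, and a given $s$ in at most $W$ times as many. So we may take $\Lambda=W(2\Delta)^{2k}n^{2b}$. Now \eqref{eq:size} gives $|\hat\V|\ge n^{2k-2b-o(1)}=N^{2-2b/k-o(1)}$.

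(b) Take $b=k-1$, so that the walk has $6k-1$ steps. Some coordinate $i$ is clean, and its two positions are consecutive. Before crossing them, the walk changes only coordinates smaller than $i$. Afterwards it changes only coordinates larger than $i$. At the node $v$ between the two crossings, $(s,y)$ thus belongs to the set $R_v$ of \eqref{eq:Rv}, and \eqref{eq:step} applies.
\end{proof}

\begin{cor}\label{cor:und}
In every scenario of $\sce{SI}$ and for $1\le c\le2$,
\[
2-4(c-1)\ \le\ \sigma_{\rm und}(c)\ \le\ \min\Big\{\sigma(c),\ 2-\frac{c-1}6\Big\}.
\]
\end{cor}

\begin{proof}
Clearly $1\le\sigma_{\rm und}(c)\le\sigma(c)\le2$. For $c>1$, apply Theorem \ref{thm:undup} with $\kappa=\lceil1/(c-1)\rceil$, which satisfies $2\kappa+2\le6/(c-1)$.

For the lower bound we may assume $c<5/4$. Given $0<\delta<1/4$ and $K$, apply Theorem \ref{thm:und}(a) with $b=\lceil2(c+\delta-1)k+K/2\rceil$, which is less than $k$ for large $k$. As $k\to\infty$, the exponent $2-2b/k$ tends to $2-4(c+\delta-1)$. Now let $\delta\to0$.
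\end{proof}

\section{Summary and Perspective}\label{sec:summary}

Table \ref{tab} collects the results. Diameter-time mixing is possible with quadratic memory in all eight scenarios of $\sce{SI}$, and the exponent $2$ cannot be lowered. On directed graphs the exponent is now known for every time ratio. It does not depend on whether one asks for irreducibility, for ergodic flows, or for convergence of the full lifted distribution.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|}
\hline
\textbf{Time ratio $c$} & \textbf{Directed: $\sigma(c)$} & \textbf{Undirected: $\sigma_{\rm und}(c)$}\\ \hline
$c=1$ & $2$ & $2$\\ \hline
$1<c<3/2$ & $2$ & between $2-4(c-1)$ and $2-(c-1)/6$\\ \hline
$2-\frac1k\le c<2-\frac1{k+1}$, $k\ge2$ & $1+1/k$ & at most $1+1/k$\\ \hline
$c\ge2$ & $1$ & $1$\\ \hline
\end{tabular}
\caption{Exponent of the worst-case number of lifted nodes.}\label{tab}
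\end{table}

We have not determined $\sigma_{\rm und}(c)$ for $1<c<2$. Theorem \ref{thm:und}(b) shows that lifts of size $N^{1+o(1)}$ cannot achieve time $cD+O(1)$ on all undirected graphs when $c<3/2$. Whether they can for some $c<2$ is open. Our constructions also use global knowledge of $\G$ and $\pi$, and we have counted lifted nodes rather than transitions. Local constructions, and the tradeoff for the number of transitions, are natural next questions.

\begin{thebibliography}{99}

\bibitem{DHN} P.~Diaconis, S.~Holmes, and R.~M. Neal, ``Analysis of a nonreversible Markov chain sampler,'' \emph{Ann. Appl. Probab.}, vol.~10, pp. 726--752, 2000.

\bibitem{CLP} F.~Chen, L.~Lov\'asz, and I.~Pak, ``Lifting Markov chains to speed up mixing,'' in \emph{Proc. STOC}, 1999, pp. 275--281.

\bibitem{ATS} S.~Apers, F.~Ticozzi, and A.~Sarlette, ``Lifting Markov chains to mix faster: Limits and opportunities,'' arXiv:1705.08253, 2017.

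\bibitem{AST} S.~Apers, A.~Sarlette, and F.~Ticozzi, ``Characterizing limits and opportunities in speeding up Markov chain mixing,'' \emph{Stochastic Process. Appl.}, vol.~136, pp. 145--191, 2021.

\bibitem{Der} D.~Dervovic, ``For every quantum walk there is a (classical) lifted Markov chain with faster mixing time,'' arXiv:1712.02318, 2017.

\bibitem{JSS} K.~Jung, D.~Shah, and J.~Shin, ``Distributed averaging via lifted Markov chains,'' \emph{IEEE Trans. Inform. Theory}, vol.~56, pp. 634--647, 2010.

\bibitem{CG} K.~Choudhary and O.~Gold, ``Diameter spanners, eccentricity spanners, and approximating extremal distances,'' arXiv:1812.01602, 2018.

\bibitem{Li} R.~Li, ``Settling SETH vs. approximate sparse directed unweighted diameter (up to (NU)NSETH),'' arXiv:2008.05106, 2020.

\bibitem{TZ} M.~Thorup and U.~Zwick, ``Approximate distance oracles,'' \emph{J. ACM}, vol.~52, pp. 1--24, 2005.

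\bibitem{PR} E.~Porat and L.~Roditty, ``Preprocess, set, query!'' \emph{Algorithmica}, vol.~67, 2013.

\bibitem{DW} M.~Dalirrooyfard and N.~Wein, ``Tight conditional lower bounds for approximating diameter in directed graphs,'' in \emph{Proc. STOC}, 2021.

\bibitem{BRS} A.~Backurs, L.~Roditty, G.~Segal, V.~Vassilevska Williams, and N.~Wein, ``Towards tight approximation bounds for graph diameter and eccentricities,'' in \emph{Proc. STOC}, 2018.

\bibitem{AMS} N.~Alon, A.~Moitra, and B.~Sudakov, ``Nearly complete graphs decomposable into large induced matchings and their applications,'' arXiv:1111.0253, 2011.

\bibitem{KUV} A.~Kosowski, P.~Uzna\'nski, and L.~Viennot, ``Hardness of exact distance queries in sparse graphs through hub labeling,'' arXiv:1902.07055, 2019.

\end{thebibliography}

\appendix

\subsection{Basic lift constructions}

Let $U_0,\dots,U_T$ be disjoint layers of lifted nodes, with $U_0$ and $U_T$ copies of $\V$. An \emph{itinerary} from $s$ to $y$ is a sequence $u_0,\dots,u_T$, with $u_t\in U_t$, that projects to a walk from $s$ to $y$ in $\G$.

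\begin{lemma}\label{lem:itin}
Choose one itinerary for each pair $(s,y)$. Suppose that, for every lifted node $u$, the itineraries through $u$ all agree before $u$ or all agree after $u$. Then the nodes and steps of these itineraries carry a router of length $T$.
\end{lemma}

\begin{proof}
Fix $s$, draw $y$ from $\pi$, and follow the itinerary. At a node $u$ of the second kind, the next node is determined by $u$. A node $u$ of the first kind determines $s$ and the whole history. In both cases, the conditional law of the next node, given $s$ and the history, depends only on $u$. Take these laws as transition probabilities. The resulting Markov chain, started at $s$, has the law of the random itinerary, and so ends with law $\pi$.
\end{proof}

\begin{lemma}\label{lem:close}
Given a router of length $T$ and $\eps>0$, every scenario in $\sce{SI}$ admits a lift on a subset of the router's nodes with $\tau(\eps)\le T$. In $\sce{re}$ it suffices that $P$ be irreducible, aperiodic, and positive on every edge that the router uses.
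\end{lemma}

\begin{proof}
Delete the nodes that cannot be reached from $U_0$, and let $F$ place the input on $U_0$. For $\sce{Re}$, run $P$ on $U_T$. The unique steady state is the copy of $\pi$ on $U_T$. It satisfies \eqref{eq:flows} and is reached at time $T$.

The scenarios with $\sce E$ reduce to $\sce{re}$ once we have a chain $P$ with $P\pi=\pi$ that is positive on all edges. To obtain one, add up unit flows around directed cycles that cover all edges. Scale the sum so that the outflow of each $v$ is less than $\pi_v$, and put the remainder on the loop at $v$. Dividing the flows out of $v$ by $\pi_v$ gives $P$.

It remains to treat $\sce{re}$. Write $Q(v,v')=P_{v',v}\pi_v$. For $u\notin U_T$, let $f(u,u')$ be the probability that the router, started from $\pi$, takes the step from $u$ to $u'$. For $u\in U_T$ and $u'\in U_0$, put $f(u,u')=Q(\cc(u),\cc(u'))$. Set $f=0$ elsewhere. Since the router starts and ends with law $\pi$, the flow $f$ is a circulation: inflow equals outflow at every node. Its projection $\bar f$ to $\G$ is a circulation that vanishes wherever $Q$ does.

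Choose $0<\gamma\le\eps/T$ so small that $Q-\gamma\bar f$ is positive wherever $Q$ is. Let $\hat Q$ be the sum of $\gamma f$ and a copy of $Q-\gamma\bar f$ placed inside $U_T$. Then $\hat Q$ is a nonnegative circulation whose projection is exactly $Q$. Define
\[
\hat\pi_u=\sum_{u'}\hat Q(u,u'),\qquad A_{u',u}=\hat Q(u,u')/\hat\pi_u .
\]
We get $A\hat\pi=\hat\pi$, $C\hat\pi=\pi$ and \eqref{eq:flows}. Inside $U_T$ the matrix $A$ has the same positive entries as $P$. Every other node reaches $U_T$ and is reached from it. So $A$ is irreducible and aperiodic, and $x(t)$ converges to its unique steady state $\hat\pi$.

At nodes outside $U_T$, the transitions of $A$ are those of the router. Hence $x(T)$ is the copy of $\pi$ on $U_T$, for every input. This vector dominates $\hat\pi$ on $U_T$, because $C\hat\pi=\pi$. Each of the other $T$ layers has $\hat\pi$-mass $\gamma$. Therefore $\|x(T)-\hat\pi\|_{TV}=\gamma T\le\eps$, and this distance does not increase afterwards.
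\end{proof}

\subsection{Construction of the arrows}

\begin{proof}[Proof of Lemma \ref{lem:arrows}]
Let $\Sigma=\{1,\dots,q\}^\nu$, with the Euclidean norm. Let $\mu$ be the mean of $\|a-b\|^2$ for independent uniform $a,b\in\Sigma$. Call $(a,b)$ good if $\big|\|a-b\|^2-\mu\big|\le\nu$. The variance of $\|a-b\|^2$ is at most $\nu q^4$. By Chebyshev's inequality, at most a fraction $q^4/\nu=1/q$ of the pairs are not good. This proves (ii).

The set $Z$ has two kinds of elements.
\begin{itemize}
\item There is one element for each vector $z$ that is the sum of a good pair. For $a\in\Sigma$, both arrows $a\to z$ and $z\to a$ are present exactly when $\|2a-z\|^2\le\mu+\nu$.
\item There is one element $z_a$ for each $a$ that belongs to a pair that is not good. Its only incoming arrow is $a\to z_a$, and $z_a\to b$ exactly when $(a,b)$ is not good.
\end{itemize}
Thus $|Z|\le(2q)^\nu+n\le\Delta n$. A good pair $(a,b)$ is joined through $z=a+b$, and any other pair through $z_a$. Every element of $Z$ is used in one of these ways. This proves (i).

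No good pair is joined through an element $z_a$. If a good pair $(a,b)$ is joined through a vector $z$, the parallelogram law gives
\[
\|a+b-z\|^2=\tfrac12\|2a-z\|^2+\tfrac12\|2b-z\|^2-\|a-b\|^2\le2\nu .
\]
The number of integer vectors $w$ with $\|w\|^2\le2\nu$ is at most
\[
\sum_{w\in\mathbb Z^\nu}e^{\nu-\|w\|^2/2}=\Big(e\sum_{j\in\mathbb Z}e^{-j^2/2}\Big)^\nu\le(2.51\,e)^\nu<7^\nu .
\]
Given $z$ and one of $a,b$, the vector $w=a+b-z$ determines the other. This proves (iii).
\end{proof}

\end{document}
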